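\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\Pk}{\mathcal P_{<k}}

\begin{document}

\title{The Kautz--Singleton Construction for Group Testing with Arbitrary Defective Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive group testing with the Kautz--Singleton construction when the set of at most $d$ defectives is arbitrary. There are $N=q^k$ items, where $k\ge2$ is fixed and $q=\Theta(d)$ is a growing prime. For uniformly random defectives, $(1/\ln2+\varepsilon)d\log N$ tests are known to suffice. We ask what happens when the randomness is moved from the defectives to the evaluation points of the code. We show that the best leading constant becomes $(1+O(1/\log k))\,k/\log k$: the COMP and DD decoders attain this, and a matching converse holds for every decoder and every distribution of the evaluation points. For COMP, the constant is exactly $\frac{2(k-1)}{k}e\ln2$ when $k\in\{2,3\}$, and when $k=4$ and $q\equiv1\pmod3$. With no randomness at all, we show that COMP returns $O(d^j)$ items on any $n$ evaluation points whenever $(k-1)d\le(1-\eta)jn$, for fixed $j\ge1$ and $\eta>0$. The smallest exponent this provides is optimal when $n=q$ and $d=1+(q-1)/r$ for a fixed divisor $r\ge2$ of $q-1$. The main tool is a list recovery bound for Reed--Solomon codes of fixed dimension whose input lists have size linear in the block length.
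\end{abstract}

\section{Introduction}
In group testing \cite{dorfman,ajs}, we seek up to $d$ defectives among $N$ items by testing pools, each of which reports whether it contains a defective. We consider the \emph{nonadaptive} problem, in which the $T$ pools are fixed in advance. The classical explicit design is due to Kautz and Singleton \cite{ks}. Its items are the $N=q^k$ polynomials of degree less than $k$ over $\F_q$, and each of $n$ evaluation points sorts them into $q$ pools according to their values.

Two kinds of guarantee are known for this design. In the \emph{combinatorial} setting, every defective set is recovered provided that $(k-1)d<n$, which takes $\Omega(d^2)$ tests. In the \emph{probabilistic} setting, the defective set is uniformly random, and far fewer tests suffice. Inan \emph{et al.}~\cite{inan} obtained $T=O(d\log N)$ for $d=\Omega(\log^2N)$. Tran and Scarlett \cite{ts} then reduced the leading constant to $1/\ln2$ for the COMP and DD decoders. For COMP, this equals the constant of the random near-constant column weight design \cite{jas}.

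The two designs differ in one respect, however. The random design treats all items symmetrically, so its guarantee holds for \emph{each} defective set. The guarantee of \cite{ts} is an average over defective sets, and for given evaluation points, $\lceil n/(k-1)\rceil$ well-chosen defectives already cause an error. On the other hand, the analysis in \cite{inan,ts} works for all evaluation points, so these are free to be chosen at random, at a cost of $O(\log^2N)$ random bits. This raises a question that does not appear to have been studied: \emph{how many tests does the construction need if the defective set is arbitrary and only the evaluation points are random?}

We consider fixed $k$ and a growing prime $q=\Theta(d)$, and prove the following.
\begin{itemize}
\item With random evaluation points, the best constant in front of $d\log N$ is $(1+O(1/\log k))\,k/\log k$. The upper bound holds for COMP and DD, and the lower bound holds for all decoders (Theorems~\ref{thm:ach} and~\ref{thm:conv}).
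\item For COMP, the constant is exactly $e\ln2$ for $k=2$ and $\frac43e\ln2$ for $k=3$. It is $\frac32e\ln2$ for $k=4$ when $q\equiv1\pmod3$. In particular, the constant $1/\ln2$ is not attained for any $k$.
\item With fixed evaluation points, the design degrades in steps beyond its combinatorial limit $n/(k-1)$. When $d$ stays a constant factor below $j$ times that limit, COMP returns $O(d^j)$ items. For the full-length code and $d=1+(q-1)/r$, with $r\ge2$ a fixed divisor of $q-1$, the worst case is $\Theta(d^{\lfloor(k-1)/r\rfloor+1})$ (Theorem~\ref{thm:steps}).
\end{itemize}

The analysis in \cite{ts} rests on the number of distinct roots of the differences between one item and the defectives. For random defectives this number concentrates. For arbitrary defectives it does not, and we instead bound how many items can have a large root count. This is a list recovery problem beyond the Johnson bound (Theorem~\ref{thm:list}). We treat it using the hidden-derivative interpolation of Brakensiek \emph{et al.}~\cite{bcpzz}, followed by a local count of the solutions of the resulting differential equation.

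\section{Problem Setup and KS Construction}\label{sec:setup}

We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. Let $\Pk$ be the set of polynomials over $\F_q$ of degree less than $k$, and let $R(f)$ be the set of roots of $f$ in $\F_q$. We identify the items with $\Pk$, and constants in $\F_q$ with constant polynomials.

\subsection{Kautz--Singleton Construction}

Choose a set $\Psi\subseteq\F_q$ of $n$ evaluation points, where $k\le n\le q$. For each $(a,y)\in\Psi\times\F_q$ there is a test containing the items $f$ with $f(a)=y$. Hence $T=nq$. The defective set $S\subseteq\Pk$ has size at most $d$. We use two standard decoders:
\begin{itemize}
\item \emph{COMP} outputs all items that lie in no negative test.
\item \emph{DD} outputs those items of the COMP output that lie in some test containing no other item of that output.
\end{itemize}
When $\Psi$ is random, the error probability of an estimate $\widehat S$ is
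\begin{equation}
P_e:=\max_{|S|\le d}\Pr(\widehat S\ne S).
\end{equation}
The probability is over $\Psi$ and any randomness in the decoder. The decoder knows $\Psi$, whereas $S$ is fixed before $\Psi$ is drawn.

\begin{definition}[Admissible parameters]\label{def:adm}
For a fixed integer $k\ge2$, a sequence $(q,d,N)$ is \emph{admissible} if $q\to\infty$ through primes, $N=q^k$, and $q/d\to c$ for some $c\in(0,\infty)$.
\end{definition}

This is the regime $d=\Theta(N^{1/k})$ of \cite{ts}, restricted to prime fields. In statements about large $k$, the limit $q\to\infty$ is always taken first.

\subsection{Existing Bound for Random Defective Sets}

Our point of comparison is the following case of the main results of \cite{ts}.

\begin{theorem}[\cite{ts}]\label{thm:ts}
Let $\varepsilon>0$. For a suitable $c$, every admissible sequence with $q/d\to c$ admits a block length $n$ with $T\le(1/\ln2+\varepsilon)d\log N$ and the following property. For any $\Psi$ of size $n$, both COMP and DD recover a uniformly random set of $d$ defectives with probability tending to one.
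\end{theorem}

\section{The KS Construction with Arbitrary Defectives}

\subsection{Warm-up: The Degree Bound}

For any item $f$, defective or not, define
\begin{equation}
R_S(f):=\bigcup_{g\in S\setminus\{f\}}R(f-g),\qquad U_S(f):=|R_S(f)|.
\end{equation}
A nondefective $f$ is output by COMP exactly when $\Psi\subseteq R_S(f)$. If COMP is correct and $\Psi\not\subseteq R_S(f)$ for every $f\in S$, then each defective is the only defective in one of its tests, and DD is correct too. This reduction is the one used in \cite{ts}.

A uniformly random $n$-subset of $\F_q$ lies in a given set of size $u$ with probability at most $(u/q)^n$. For uniformly random $\Psi$, both decoders therefore satisfy
\begin{equation}\label{eq:union}
P_e\le\max_{|S|\le d}\ \sum_{f\in\Pk}\Big(\frac{U_S(f)}{q}\Big)^n.
\end{equation}
Each difference $f-g$ has at most $k-1$ roots, so
\begin{equation}\label{eq:degree}
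U_S(f)\le(k-1)d.
\end{equation}
Substituting this into \eqref{eq:union} and taking $c=e(k-1)$ shows that $((k-1)e\ln2+\varepsilon)d\log N$ tests suffice.

Equality can hold in \eqref{eq:degree} for an individual item. To improve the constant, we need to show that few items come close to equality for the same $S$.

\subsection{Counting the Items with Many Roots}

The following result applies to arbitrary lists of values, whether or not they come from a defective set.

\begin{theorem}\label{thm:list}
Fix integers $k\ge2$ and $j\ge1$, and reals $\beta\in(0,1]$ and $\eta\in(0,1)$. There is a constant $K=K(k,j,\beta,\eta)$ with the following property. Let $\F_q$ have characteristic at least $K$, let $\Psi\subseteq\F_q$ have size $n\ge K$, and let $L_a\subseteq\F_q$ have size at most $d$ for each $a\in\Psi$. If
\begin{equation}\label{eq:listcond}
(k-1)d\le(1-\eta)\,j\beta^2n,
\end{equation}
then at most $Kd^j$ polynomials $f\in\Pk$ satisfy $f(a)\in L_a$ for at least $\beta n$ points $a\in\Psi$.
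\end{theorem}

\begin{proof}[Proof sketch]
Interpolation gives a differential equation $Q(X,f,f',\ldots,f^{(j-1)})=0$ satisfied by all of these polynomials. It has bounded degree in the derivatives, but degree up to order $n$ in $f$, so applying B\'ezout's inequality to it directly would cost extra powers of $n$.

We avoid this by fixing a value $f(a)=y$ and keeping a bounded number of Taylor coefficients of the equation at $a$. These coefficients have bounded degree in $f$. A Wronskian argument shows that, at suitable points $a$, they leave at most $j-1$ degrees of freedom. Hence $j$ values from the lists determine $f$ up to a bounded number of choices. The full proof is in Appendix~\ref{app:list}.
\end{proof}

\textbf{Comparison with existing works.} The case $j=1$ is the Johnson bound for list recovery \cite{gs}. The interpolation for larger $j$, in which unknown derivatives are treated as formal variables, is due to Brakensiek \emph{et al.}~\cite{bcpzz}. They used it to list decode Reed--Solomon codes of constant rate up to capacity. Jeronimo \cite{jeronimo} extended it to input lists of bounded size, and removed the dependence on $q$ by intersecting the solution varieties with agreement equations. Our proof also uses that idea, together with Kopparty's reduction to nonsingular solutions \cite{kopparty}.

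Those works obtain output lists of polynomial size. For instance, the solution bound used in \cite[Thm.~2.1]{bcpzz} is $q^{4j+2}$ for an equation of order $j-1$. What is new in Theorem~\ref{thm:list} is the regime $d=\Theta(n)$ and the exponent $j$, which Theorem~\ref{thm:steps} shows cannot be lowered in general. Large input lists have also been studied for random linear codes of fixed dimension \cite{hs}, whereas Theorem~\ref{thm:list} holds for every set of evaluation points.

Combining Theorem~\ref{thm:list} with a standard moment bound gives the information about $U_S$ that we need.

\begin{lemma}[Profile of root counts]\label{lem:profile}
Consider an admissible sequence with $q/d\to c>k-1$, and set
\begin{equation}\label{eq:beta}
b:=\frac{k-1}{c},\qquad \beta_j:=\min\big\{b,\sqrt{b/j}\big\}.
\end{equation}
For fixed $\eta>0$ and $j\ge1$, uniformly over $|S|\le d$,
\begin{align}
|\{f:U_S(f)>(\beta_j+\eta)q\}|&=O(q^j),\label{eq:prof1}\\
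|\{f:U_S(f)>(1/c+\eta)q\}|&=O(q^{\lceil k/2\rceil}).\label{eq:prof2}
\end{align}
For $j=1$, the set in \eqref{eq:prof1} is eventually empty.
\end{lemma}

\begin{proof}[Proof sketch]
The first bound is Theorem~\ref{thm:list} with $\Psi=\F_q$, combined with \eqref{eq:degree}. The second uses the $k$-wise independence of the values of a random polynomial. Details are in Appendix~\ref{app:profile}.
\end{proof}

\subsection{Fixed Evaluation Points}

We first allow $S$ to depend on $\Psi$. Let $\Lambda(\Psi,d)$ be the largest size of the COMP output over all $S$ with $|S|\le d$. Bounds on $\Lambda$ express the list-disjunctness of the test matrix \cite{inr}.

\begin{theorem}\label{thm:steps}
Fix $k\ge2$, and let $q$ be prime.

\noindent\textup{(i)} Fix $j\ge1$ and $\eta\in(0,1)$. For all sufficiently large $n$, every $\Psi$ of size $n$, and every $d\le(1-\eta)jn/(k-1)$, we have $\Lambda(\Psi,d)=O(d^j)$.

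\noindent\textup{(ii)} Fix $r\ge2$. If $q\to\infty$ with $q\equiv1\pmod r$ and $d=1+(q-1)/r$, then
\begin{equation}
\Lambda(\F_q,d)=\Theta\big(d^{\lfloor(k-1)/r\rfloor+1}\big).
\end{equation}
The implied constants depend only on the fixed parameters.
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:list} with $\beta=1$ and $L_a=\{g(a):g\in S\}$. The characteristic is large because $q\ge n$.

For part (ii), let $m=\lfloor(k-1)/r\rfloor+1$. Since $(k-1)d/q\to(k-1)/r<m$, part (i) gives the upper bound. For the lower bound, let $S$ consist of the $d$ constants that are $r$-th powers in $\F_q$. For each $h\in\mathcal P_{<m}$, the polynomial $h^r$ belongs to $\Pk$ and takes all of its values in $S$, so COMP outputs it. The map $h\mapsto h^r$ is at most $r$-to-one, which gives at least $q^m/r$ items.
\end{proof}

If $r=(k-1)/j$ is an integer, the example in part (ii) has $d=(j+o(1))n/(k-1)$ and gives $\Omega(d^{j+1})$ items. So the range of $d$ in part (i) cannot be enlarged by a constant factor in this case.

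\textbf{Comparison with existing works.} Consider part (ii) with $r\le k-1$. Guessing $k-r$ values of $f$ and then applying the Johnson bound gives $O(d^{k-r+1})$, while the moment bound gives $O(d^{\lceil k/2\rceil})$. For $k=100$ and $r=10$, these exponents are $91$ and $50$, and the true exponent is $10$.

For large $k$, part (ii) says that the worst-case output has size about $N^{d/q}$. This is the exponent in Gallagher's larger sieve for integers \cite{gallagher}, although here we sieve only by linear polynomials. Perfect powers are the familiar extremal example for such sieves, and related examples over extension fields appear in \cite{gr}.

\subsection{Main Bound}

We now return to random evaluation points. With $\beta_j$ as in \eqref{eq:beta}, define
\begin{align}
\nu_k(c)&:=\max\Big\{\frac{k}{\log c},\ \max_{1\le j<k/2}\frac{j+1}{\log(1/\beta_j)}\Big\},\label{eq:nu}\\
C_k&:=\inf_{c>k-1}\frac{c\,\nu_k(c)}{k},
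\end{align}
where the inner maximum is omitted for $k=2$.

\begin{theorem}\label{thm:ach}
Fix $k\ge2$ and $\varepsilon>0$. There is a constant $c$ such that every admissible sequence with $q/d\to c$ admits a block length $n$ with
\begin{equation}
T\le(C_k+\varepsilon)d\log N
\end{equation}
for which a uniformly random $\Psi$ of size $n$ gives $P_e\to0$ under both COMP and DD. Moreover,
\begin{align}
C_k&\le\frac{2(k-1)}{k}\,e\ln2&&\text{for }k\in\{2,3,4\},\label{eq:small}\\
C_k&\le\frac{k^{1+2/k}}{\log\frac{k-1}{2}}&&\text{for }k\ge17.\label{eq:large}
\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
We group the terms of \eqref{eq:union} using Lemma~\ref{lem:profile}. Most items have $U_S(f)/q\le1/c+\eta$, and these account for the first term of \eqref{eq:nu}. The rest fall into classes indexed by $j<k/2$, where class $j$ has $O(q^{j+1})$ items with $U_S(f)/q\le\beta_j+\eta$.

For large $k$ we take $c$ slightly above $k-1$. The most demanding class is then $j\approx k/2$, which has about $\sqrt N$ items with $\beta_j\approx\sqrt{2/k}$. It requires $n\approx\log N/\log k$, as do the typical items. The full proof is in Appendix~\ref{app:ach}.
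\end{proof}

Without Theorem~\ref{thm:list}, the same calculation has about $\sqrt N$ items at the level $b$, and gives a constant that is linear in $k$.

\subsection{Infeasibility of Smaller Constants}

The following converse holds however the evaluation points are drawn.

\begin{theorem}\label{thm:conv}
Fix $k\ge2$ and $\varepsilon>0$. Consider any admissible sequence, any block lengths $n$, and any distributions of $\Psi$ over the $n$-subsets of $\F_q$. Suppose that $T\le(C-\varepsilon)d\log N$.

\noindent\textup{(i)} Every decoder has $\liminf P_e\ge1/2$ if
\begin{equation}\label{eq:anydec}
C=\frac{(k-1)^2}{k\log(e(k-1))}.
\end{equation}

\noindent\textup{(ii)} COMP has $P_e\to1$ if $k\ge4$ and $C=\frac{k-1}{\log(k-1)}$.

\noindent\textup{(iii)} COMP has $P_e\to1$ if $k-1$ divides $q-1$ along the sequence and $C=\frac{2(k-1)}{k}e\ln2$.
\end{theorem}

\begin{proof}[Proof sketch]
If $c<k-1$, a single defective set covers a nondefective item for every $\Psi$. If $c\ge k-1$, at most a fraction $1/c+o(1)$ of the tests are positive, and counting the possible outcomes gives (i). For (ii) and (iii), we let $S$ be a random set of constants that are $r$-th powers, with $r=1$ and $r=k-1$ respectively. The second moment method shows that some nonconstant $r$-th power is covered. The full proof is in Appendix~\ref{app:conv}.
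\end{proof}

Both \eqref{eq:large} and \eqref{eq:anydec} equal $(1+O(1/\log k))\,k/\log k$. Part (iii) matches \eqref{eq:small}, and its divisibility condition holds for all odd primes when $k\le3$. Table~\ref{tab:constants} summarizes the constants.

\begin{table}[t]
\centering
\caption{Leading constants for COMP. The last row is optimal for $k\le3$, for $k=4$ when $q\equiv1\pmod3$, and asymptotically in $k$.}
\label{tab:constants}
\begin{tabular}{lcccc}
\toprule
 & $k=2$ & $k=3$ & $k=4$ & Large $k$\\
\midrule
Random $S$ (Theorem~\ref{thm:ts}) & 1.443 & 1.443 & 1.443 & 1.443\\
Any $S$ (degree bound) & 1.884 & 3.768 & 5.653 & $\sim1.884k$\\
Any $S$ (Theorem~\ref{thm:ach}) & 1.884 & 2.512 & 2.826 & $\sim k/\log k$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Comparison with existing works.} The constant $e\ln2$ arises in \cite{ts} from an intermediate bound that is later improved. Theorems~\ref{thm:ach} and~\ref{thm:conv} show that for $k=2$ it is the true COMP constant for arbitrary defective sets. They also separate this construction from the random design of \cite{jas}, whose constant remains $1/\ln2$ for each defective set. The ratio between the two grows as $k/\log k$, and changing the decoder does not remove it.

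Lund and Potukuchi \cite{lp} also study random evaluation points, but allow the lists to depend on them. For fixed $k$ and $d$ a small constant multiple of $q$, they obtain $O(d)$ candidates with $n=O(\sqrt q\log q)$, and conjecture that $n=O(\log q)$ suffices. Theorem~\ref{thm:ach} gives exact recovery with $n=O(\log q)$, but $S$ is fixed first, so it does not settle that conjecture.

\section{Conclusion}

For fixed $k$ and prime $q$, we determined the number of tests that the Kautz--Singleton construction needs when only its evaluation points are random. Our bounds agree up to a factor $1+O(1/\log k)$, and agree exactly for COMP in the small cases listed above. We also bounded the worst-case output of COMP beyond the combinatorial limit, with the optimal exponent in the cases of Theorem~\ref{thm:steps}(ii).

We leave the following questions open:
\begin{itemize}
\item What is the exact COMP constant for $k\ge5$, and does the constant for $k=4$ depend on $q$ modulo $3$?
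\item Can the factor $\beta^2$ in \eqref{eq:listcond} be improved?
\item Does Theorem~\ref{thm:list} hold in small characteristic?
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:list} (List Recovery Bound)}\label{app:list}

Write $\kappa=k-1$ and $\Psi_f=\{a\in\Psi:f(a)\in L_a\}$. Let $\mathcal L$ be the set of $f\in\Pk$ with $|\Psi_f|\ge\beta n$. We may assume that $d\ge1$. Constants implied by $O(\cdot)$ in this appendix depend only on $k,j,\beta,\eta$.

Choose an integer $M$, and then an integer $B$, large enough that
\begin{equation}\label{eq:MB}
(1-\eta)\Big(1+\frac{2j}{M}\Big)\Big(1+\frac MB\Big)^{j-1}\le1-\frac\eta2.
\end{equation}
We assume that the characteristic exceeds $\max\{k,j,B\}$ and that $n$ is sufficiently large; in particular, $\beta n\ge2\kappa$. For $Q\in\F_q[X,Y_0,\ldots,Y_{j-1}]$, write
\begin{equation}
Q[f]:=Q(X,f,f',\ldots,f^{(j-1)})\in\F_q[X].
\end{equation}

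\subsection{Interpolation}

Set $D:=M\beta n-\kappa jB$. Let $\mathcal Q$ be the span of the monomials
\begin{equation}
X^uY_0^vY_1^{w_1}\cdots Y_{j-1}^{w_{j-1}},\qquad u+\kappa v<D,\quad w_i<B.
\end{equation}
For all $Q\in\mathcal Q$ and $f\in\Pk$, we have
\begin{equation}\label{eq:degQ}
\deg Q[f]<M\beta n.
\end{equation}
The local conditions in the proof of the next lemma are those of \cite{bcpzz}.

\begin{lemma}\label{lem:interp}
There is a nonzero $Q\in\mathcal Q$ such that $Q[f]=0$ for all $f\in\mathcal L$.
\end{lemma}

\begin{proof}
The unit squares whose lower left corners are the permitted pairs $(u,v)$ cover a triangle of area $D^2/(2\kappa)$. Hence
\begin{equation}\label{eq:dimQ}
\dim\mathcal Q\ge\frac{D^2}{2\kappa}B^{j-1}.
\end{equation}

For each $a\in\Psi$ and $y\in L_a$, introduce variables $t$ and $Z$, and substitute
\begin{equation}\label{eq:subst}
X=a+t,\qquad Y_0=y-\sum_{i=1}^{j-1}\frac{(-t)^i}{i!}Y_i+t^jZ
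\end{equation}
into $Q$. We require the result to be divisible by $t^M$ in $\F_q[t,Z,Y_1,\ldots,Y_{j-1}]$.

In \eqref{eq:subst}, each $Y_i$ with $i\ge1$ is multiplied by at least one factor of $t$, and $Z$ is multiplied by $t^j$. So every monomial $t^\ell Z^hY_1^{w_1}\cdots Y_{j-1}^{w_{j-1}}$ in the result has $jh\le\ell$ and $w_i<B+\ell$. The number of homogeneous linear conditions imposed by one pair $(a,y)$ is therefore at most
\begin{equation}
(B+M)^{j-1}\sum_{\ell=0}^{M-1}\Big(\frac\ell j+1\Big)
\le(B+M)^{j-1}\frac{M^2}{2j}\Big(1+\frac{2j}M\Big).
\end{equation}
There are at most $nd$ pairs. By \eqref{eq:listcond} and \eqref{eq:MB}, the total number of conditions is at most
\begin{equation}
\Big(1-\frac\eta2\Big)\frac{(M\beta n)^2}{2\kappa}B^{j-1}.
\end{equation}
For large $n$ this is smaller than the right side of \eqref{eq:dimQ}, so some nonzero $Q\in\mathcal Q$ meets all the conditions.

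Now let $f\in\mathcal L$ and $a\in\Psi_f$, and put $t=X-a$. Taylor's formula gives $f(a)=\sum_{i=0}^{\kappa}(-t)^if^{(i)}(X)/i!$. Thus \eqref{eq:subst} holds with $y=f(a)$, with $Y_i=f^{(i)}(X)$ for $0\le i<j$, and with some polynomial in place of $Z$. It follows that $(X-a)^M$ divides $Q[f]$. So $Q[f]$ has at least $M\beta n$ roots counted with multiplicity, and it is zero by \eqref{eq:degQ}.
\end{proof}

\subsection{Counting Nonsingular Solutions}

We use the following consequence of B\'ezout's inequality \cite{heintz}. Over any field, a system of $\kappa$ polynomial equations of degree at most $\Delta$ in $\kappa$ variables has at most $\Delta^\kappa$ solutions at which its Jacobian matrix is invertible.

\begin{lemma}\label{lem:count}
Let $0\le s<j$, and let $F\in\F_q[X,Y_0,\ldots,Y_s]$ have degree less than $B$ in each of $Y_1,\ldots,Y_s$. Set $H=\partial F/\partial Y_s$. Then the number of $f\in\mathcal L$ with
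\begin{equation}\label{eq:regular}
F[f]=0,\qquad H[f]\ne0,\qquad\deg H[f]<M\beta n
\end{equation}
is $O(d^{s+1})$, whatever the degrees of $F$ in $X$ and $Y_0$.
\end{lemma}

\begin{proof}
Set $M'=2M+j\kappa$ and $\Delta=M'+jB$.

\emph{Step 1: Equations of bounded degree.} Fix $a\in\Psi$ and $y\in L_a$, and put $t=X-a$. A general element of $\Pk$ with value $y$ at $a$ is
\begin{equation}
f_z=y+z_1t+\cdots+z_\kappa t^\kappa.
\end{equation}
For $0\le\ell<M'$, let $\Phi_\ell(z)$ be the coefficient of $t^\ell$ in $F[f_z]$. These polynomials depend only on $F$, $a$ and $y$.

Expand $F$ in powers of $Y_0-y$. Since $t$ divides $f_z-y$, powers with exponent at least $M'$ contribute nothing to any $\Phi_\ell$. Each $f_z^{(i)}$ is affine in $z$, so $\deg\Phi_\ell\le M'+sB\le\Delta$.

\emph{Step 2: The Jacobian at a good point.} Let $f\in\mathcal L$ satisfy \eqref{eq:regular}. Call $a\in\Psi_f$ \emph{good} for $f$ if $H[f]$ vanishes at $a$ to order less than $2M$. By the degree bound in \eqref{eq:regular}, at least $\beta n/2$ points are good.

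Fix a good point $a$, and take $y=f(a)$ in Step 1. All $\Phi_\ell$ vanish at $f$. The kernel of their Jacobian matrix at $f$ is the space $V$ of those $g\in\Pk$ with $g(a)=0$ and
\begin{equation}\label{eq:linearized}
\sum_{i=0}^s\frac{\partial F}{\partial Y_i}[f]\;g^{(i)}\equiv0\pmod{t^{M'}}.
\end{equation}
We claim that $\dim V\le s$.

Otherwise, $V$ contains monic polynomials $g_0,\ldots,g_s$ with degrees $\delta_0<\cdots<\delta_s\le\kappa$. Let $W=\det(g_h^{(i)})_{0\le h,i\le s}$ be their Wronskian. The coefficient of $X^{\delta_0+\cdots+\delta_s-s(s+1)/2}$ in $W$ is
\begin{equation}
\det\big(\delta_h(\delta_h-1)\cdots(\delta_h-i+1)\big)_{h,i}=\prod_{h<h'}(\delta_{h'}-\delta_h),
\end{equation}
which is nonzero because the characteristic exceeds $\kappa$. So $W\ne0$, and $\deg W\le j\kappa$.

Write \eqref{eq:linearized} for $g_0,\ldots,g_s$ as a linear system, and multiply by the adjugate of the Wronskian matrix. This gives $W\cdot H[f]\equiv0\pmod{t^{M'}}$. But $W\cdot H[f]$ vanishes at $a$ to order less than $j\kappa+2M=M'$. This contradiction proves the claim.

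\emph{Step 3: Removing the kernel.} We choose $a_1,\ldots,a_s\in\Psi_f$ in turn, so that no nonzero $g\in V$ vanishes at all of them. If some nonzero $g\in V$ vanishes at the points chosen so far, we take the next point outside $R(g)$, which lowers the dimension of the remaining subspace by one. If there is no such $g$, any point of $\Psi_f$ will do. At each step there are at least $\beta n-\kappa\ge\beta n/2$ choices.

For a good point $a$ and points $a_1,\ldots,a_s$ chosen in this way, call
\begin{equation}
\big((a,f(a)),(a_1,f(a_1)),\ldots,(a_s,f(a_s))\big)
\end{equation}
a \emph{label} of $f$. Every $f\in\mathcal L$ satisfying \eqref{eq:regular} has at least $(\beta n/2)^{s+1}$ labels. There are at most $(nd)^{s+1}$ possible labels in total.

\emph{Step 4: Double counting.} A label $((a,y),(a_1,y_1),\ldots,(a_s,y_s))$ determines the system
\begin{equation}
\Phi_\ell(z)=0\ \ (0\le\ell<M'),\qquad f_z(a_i)=y_i\ \ (1\le i\le s).
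\end{equation}
Any $f$ with this label solves the system. By Step 3, the Jacobian matrix of the system at $f$ has trivial kernel, so some $\kappa$ of the equations have an invertible Jacobian matrix at $f$. By B\'ezout's inequality, at most $\binom{M'+s}{\kappa}\Delta^\kappa$ polynomials share the label. The number of $f\in\mathcal L$ satisfying \eqref{eq:regular} is therefore at most
\begin{equation}
\binom{M'+s}{\kappa}\Delta^\kappa\Big(\frac{2d}{\beta}\Big)^{s+1}=O(d^{s+1}).\qedhere
\end{equation}
\end{proof}

\subsection{Completing the Proof}

Let $Q_0$ be the polynomial from Lemma~\ref{lem:interp}. As long as $Q_i$ involves one of $Y_1,\ldots,Y_{j-1}$, let $s$ be the largest index that occurs, and set $Q_{i+1}=\partial Q_i/\partial Y_s$. This polynomial belongs to $\mathcal Q$, and it is nonzero because the characteristic exceeds $B$. After at most $jB$ steps we reach a nonzero $Q_*\in\F_q[X,Y_0]$.

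Every $f\in\mathcal L$ has $Q_0[f]=0$. So either $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$ for some $i$, or else $Q_*[f]=0$. For each $i$, Lemma~\ref{lem:count} with $F=Q_i$, together with \eqref{eq:degQ}, shows that the first case holds for $O(d^j)$ polynomials.

Let $\mathcal L_*$ be the set of $f\in\mathcal L$ with $Q_*[f]=0$. Its elements are roots of $Q_*$ as a polynomial in $Y_0$, so $|\mathcal L_*|<D/\kappa$. Take $s=0$ and $F=\prod_{g\in\mathcal L_*}(Y_0-g(X))$. For $f\in\mathcal L_*$ we have $F[f]=0$, and
\begin{equation}
H[f]=\prod_{g\in\mathcal L_*\setminus\{f\}}(f-g)
\end{equation}
is nonzero with degree less than $D$. Lemma~\ref{lem:count} now gives $|\mathcal L_*|=O(d)$. Summing over the $O(1)$ cases yields $|\mathcal L|=O(d^j)$, which proves the theorem.

\section{Proof of Lemma~\ref{lem:profile} (Profile of Root Counts)}\label{app:profile}

For $a\in\F_q$, let $L_a=\{g(a):g\in S\}$, and define
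\begin{equation}
V(f):=|\{a\in\F_q:f(a)\in L_a\}|.
\end{equation}
Then $U_S(f)\le V(f)$ for every $f$.

If $\beta_j=b$, the set in \eqref{eq:prof1} is eventually empty by \eqref{eq:degree}. This includes $j=1$, since $b<1$. Otherwise, set $\beta=\sqrt{b/j}+\eta$. We may assume that $\beta\le1$, as the set is empty if not. Since $(k-1)d/q\to b<j\beta^2$, condition \eqref{eq:listcond} holds for $\Psi=\F_q$ with a fixed positive slack. Theorem~\ref{thm:list} shows that $O(q^j)$ polynomials have $V(f)\ge\beta q$, which proves \eqref{eq:prof1}.

For \eqref{eq:prof2}, draw $f$ uniformly from $\Pk$ and let $m=\lfloor k/2\rfloor$. Then $V(f)$ is a sum of $q$ indicators that are $k$-wise independent, and $\mathbb EV\le d$. Expand $\mathbb E(V-\mathbb EV)^{2m}$ as a sum over $2m$-tuples of points. A term vanishes if some point occurs exactly once. The remaining tuples use at most $m$ distinct points, so there are at most $m^{2m}q^m$ of them, and each contributes at most one. For large $q$ we have $d\le(1/c+\eta/2)q$, and Markov's inequality gives
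\begin{equation}
\Pr\big(V>(1/c+\eta)q\big)\le\frac{m^{2m}q^m}{(\eta q/2)^{2m}}=O(q^{-m}).
\end{equation}
Multiplying by $q^k$ proves \eqref{eq:prof2}.

\section{Proof of Theorem~\ref{thm:ach} (Main Result for COMP and DD)}\label{app:ach}

Choose $c>k-1$ and $\nu>\nu_k(c)$ with $c\nu/k<C_k+\varepsilon$, and set $n=\lceil\nu\log q\rceil$. For large $q$ we have $k\le n\le q$, and
\begin{equation}
T=nq=\Big(\frac{c\nu}{k}+o(1)\Big)d\log N\le(C_k+\varepsilon)d\log N.
\end{equation}
Let $J=\lceil k/2\rceil$, so that $j<k/2$ is equivalent to $j\le J-1$. By \eqref{eq:nu}, we can fix $\eta>0$ such that
\begin{equation}\label{eq:slack}
\nu\log\frac1{1/c+\eta}>k,\qquad\nu\log\frac1{\beta_j+\eta}>j+1
\end{equation}
for all $1\le j\le J-1$.

Fix $S$. Let $\mathcal A_j$ and $\mathcal A$ be the sets in \eqref{eq:prof1} and \eqref{eq:prof2}, respectively. Then $\mathcal A_1=\varnothing$ for large $q$. If $k=2$, then $\beta_1=1/c$, so $\mathcal A=\varnothing$ as well. If $k\ge3$, every $f\in\mathcal A$ lies in one of the sets
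\begin{equation}
\mathcal A_2\setminus\mathcal A_1,\ \ldots,\ \mathcal A_{J-1}\setminus\mathcal A_{J-2},\ \mathcal A\setminus\mathcal A_{J-1}.
\end{equation}
By Lemma~\ref{lem:profile}, the $j$-th set in this list has size $O(q^{j+1})$, and its elements satisfy $U_S(f)\le(\beta_j+\eta)q$. Items outside $\mathcal A$ satisfy $U_S(f)\le(1/c+\eta)q$. These bounds are uniform in $S$, so \eqref{eq:union} gives
\begin{equation}
P_e\le q^k\Big(\frac1c+\eta\Big)^n+O\bigg(\sum_{j=1}^{J-1}q^{j+1}(\beta_j+\eta)^n\bigg).
\end{equation}
Every term tends to zero by \eqref{eq:slack}.

To prove \eqref{eq:small}, take $c=e(k-1)$, so that $\beta_1=1/e$. For $k=2$, we have $\nu_2(c)=2\ln2$. For $k\in\{3,4\}$, only $j=1$ occurs in \eqref{eq:nu}, and
\begin{equation}
\nu_k(c)=\ln2\cdot\max\Big\{\frac{k}{1+\ln(k-1)},\,2\Big\}=2\ln2,
\end{equation}
because the first entry is less than $1.78$ for $k=3$ and less than $1.91$ for $k=4$. In all three cases, $c\nu_k(c)/k=\frac{2(k-1)}ke\ln2$.

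To prove \eqref{eq:large}, take $c=(k-1)k^{2/k}$. The first term of \eqref{eq:nu} is at most $k/\log(k-1)$, and the term with $j=1$ equals $k/\log k$. For $j\ge2$, we have $\beta_j\le j^{-1/2}$, so the corresponding term is at most
\begin{equation}
\phi(j):=\frac{2(j+1)}{\log j}.
\end{equation}
The derivative $\phi'(x)$ has the sign of $\ln x-1-1/x$, so $\phi$ first decreases and then increases on $(1,\infty)$. Also, $\phi(2)=\phi(8)=6$. For $k\ge17$, the maximum of $\phi$ on $[2,(k-1)/2]$ is therefore attained at the right endpoint. Hence $\nu_k(c)\le(k+1)/\log\frac{k-1}2$, and \eqref{eq:large} follows from $(k-1)(k+1)\le k^2$.

\section{Proof of Theorem~\ref{thm:conv} (Converse)}\label{app:conv}

The assumption on $T$ implies that
\begin{equation}\label{eq:nupper}
\bar\nu:=\limsup\frac{n}{\log q}\le\frac{(C-\varepsilon)k}{c}.
\end{equation}

\subsection{The Case $c<k-1$}

Partition $\F_q$ into $\lceil q/(k-1)\rceil$ nonempty sets of size at most $k-1$. For each of these sets, let $S$ contain the monic polynomial with exactly those roots, each of them simple. For large $q$ we have $|S|\le d-1$. Moreover, $0\notin S$ and $R_S(0)=\F_q$.

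Thus $S$ and $S\cup\{0\}$ give the same outcomes for every $\Psi$. Any decoder errs on one of these two sets with probability at least $1/2$, and COMP always errs on $S$. This proves all three parts when $c<k-1$. From now on, we assume that $c\ge k-1$.

\subsection{Arbitrary Decoders}

Fix $\Psi$. At each evaluation point, at most $d$ of the $q$ tests are positive. Since $c\ge1$, the number of possible patterns at one point is at most
\begin{equation}
\sum_{i\le d}\binom qi\le c^d\Big(1+\frac1c\Big)^q\le(ec+o(1))^d.
\end{equation}
There are at least $(N/d)^d$ defective sets of size $d$. For a uniformly random one, any decoder therefore succeeds with probability at most
\begin{equation}\label{eq:counting}
\big((ec+o(1))^n\,d/N\big)^d.
\end{equation}

The function $c/\log(ec)$ is nondecreasing on $[1,\infty)$, so the constant in \eqref{eq:anydec} is at most $\frac{k-1}{k}\cdot\frac{c}{\log(ec)}$. By \eqref{eq:nupper}, we get $\bar\nu\log(ec)<k-1$. Since $N/d=\Theta(q^{k-1})$, the bound \eqref{eq:counting} tends to zero, uniformly in $\Psi$. Averaging over $\Psi$ shows that some defective set has error probability $1-o(1)$. This proves part (i).

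\subsection{The COMP Decoder}

\begin{lemma}\label{lem:powers}
Suppose that $c\ge k-1$, and that a fixed $r\in\{1,\ldots,k-1\}$ divides $q-1$ along the sequence. Let $m=\lfloor(k-1)/r\rfloor+1$. If $\bar\nu\log(c/r)<m$, then $P_e\to1$ under COMP.
\end{lemma}

\begin{proof}
Since $r/c\le1$ and $\bar\nu$ is finite, we can fix $\sigma\in(0,r/c)$ with $\bar\nu\log(1/\sigma)<m$. Then $n=O(\log q)$, and $\sigma^{-n}\le q^{m-\gamma}$ eventually, for some fixed $\gamma>0$.

Form $S$ by including each of the $(q-1)/r$ nonzero $r$-th powers in $\F_q$ independently with probability $\sigma$. As $\sigma/r<1/c$, we have $|S|\le d$ with probability $1-o(1)$.

Fix $\Psi$. For $h\in\mathcal P_{<m}$, let $W_h=\{h(a)^r:a\in\Psi\}$. Let $\mathcal H$ be the set of $h$ for which $W_h$ consists of $n$ distinct nonzero elements. Since $m\ge2$, the values of a uniformly random $h$ are pairwise independent, and so
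\begin{equation}
|\mathcal H|\ge\Big(1-\frac nq-\frac{rn^2}{q}\Big)q^m=(1-o(1))q^m.
\end{equation}
For $h\in\mathcal H$, the item $h^r\in\Pk$ is nonconstant because $n\ge2$, so it is nondefective. COMP outputs it if $W_h\subseteq S$. Let $Z$ be the number of $h\in\mathcal H$ with $W_h\subseteq S$. Then
\begin{equation}
\mathbb EZ=|\mathcal H|\sigma^n,\qquad
\mathbb EZ^2=\sigma^{2n}\sum_{h,h'\in\mathcal H}\sigma^{-|W_h\cap W_{h'}|}.
\end{equation}

Fix $h\in\mathcal H$, and draw $h'$ uniformly from $\mathcal P_{<m}$. Let $I$ be the number of $a\in\Psi$ with $h'(a)^r\in W_h$, so that $|W_h\cap W_{h'}|\le I\le n$. Each point is counted with probability $rn/q$, and these events are $m$-wise independent. Hence $\Pr(I\ge s)\le(rn^2/q)^s$ for $0\le s\le m$, and
\begin{equation}
\mathbb E\,\sigma^{-I}\le\sum_{s=0}^{m-1}\Big(\frac{rn^2}{\sigma q}\Big)^s+\sigma^{-n}\Big(\frac{rn^2}{q}\Big)^m=1+o(1).
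\end{equation}
It follows that
\begin{equation}
\mathbb EZ^2\le(1+o(1))\sigma^{2n}|\mathcal H|q^m=(1+o(1))(\mathbb EZ)^2.
\end{equation}
By Chebyshev's inequality, $Z>0$ with probability $1-o(1)$, uniformly in $\Psi$.

The distribution of $S$ does not depend on $\Psi$. Averaging over $\Psi$ therefore gives a fixed $S$ with $|S|\le d$ on which COMP fails with probability $1-o(1)$.
\end{proof}

For part (ii), take $r=1$, so that $m=k$. The function $x/\log x$ increases on $[e,\infty)$, and $c\ge k-1\ge3$. Hence $C\le c/\log c$, and \eqref{eq:nupper} gives $\bar\nu\log c<k$. Lemma~\ref{lem:powers} applies.

For part (iii), take $r=k-1$, so that $m=2$, and write $x=c/(k-1)\ge1$. Using \eqref{eq:nupper} and $\ln x\le x/e$, we obtain
\begin{equation}
\bar\nu\log x\le\Big(1-\frac\varepsilon C\Big)\frac{2e\ln x}{x}<2.
\end{equation}
Lemma~\ref{lem:powers} applies again, which completes the proof.

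\begin{thebibliography}{99}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{ajs}
M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' arXiv:1902.06002.

\bibitem{ks}
W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~4, pp.~363--377, 1964.

\bibitem{inan}
H.~A. Inan, P.~Kairouz, M.~Wootters, and A.~\"Ozg\"ur, ``On the optimality of the Kautz--Singleton construction in probabilistic group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5592--5603, 2019.

\bibitem{ts}
T.-K. Tran and J.~Scarlett, ``Improved constants in the Kautz--Singleton construction for probabilistic group testing,'' arXiv:2611.25468, 2026.

\bibitem{jas}
O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~707--723, 2019.

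\bibitem{bcpzz}
J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{gs}
V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp.~1757--1767, 1999.

\bibitem{jeronimo}
F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.

\bibitem{kopparty}
S.~Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory Comput.}, vol.~11, pp.~149--182, 2015.

\bibitem{hs}
I.~M. Hair and A.~Sahai, ``List recovery for random low-rate linear codes,'' arXiv:2605.30101, 2026.

\bibitem{inr}
P.~Indyk, H.~Q. Ngo, and A.~Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010, pp.~1126--1142.

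\bibitem{gallagher}
P.~X. Gallagher, ``A larger sieve,'' \emph{Acta Arith.}, vol.~18, pp.~77--81, 1971.

\bibitem{gr}
V.~Guruswami and A.~Rudra, ``Limits to list decoding Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp.~3642--3649, 2006.

\bibitem{lp}
B.~Lund and A.~Potukuchi, ``On the list recoverability of randomly punctured codes,'' arXiv:2005.02478, 2020.

\bibitem{heintz}
J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, no.~3, pp.~239--277, 1983.

\end{thebibliography}

\end{document}
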